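# CALIBRATION AT EVERY ROOT FOR BAYESIAN SEARCH WITH SYMMETRIC NOISY RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The credible intervals of the probabilistic bisection algorithm (PBA) have the right coverage on average over the prior. We ask whether they have the right coverage at each fixed root. We treat the PBA and its extension to every finite symmetric oracle that has positive response probabilities and identifies the root, including graded responses and multisection. Suppose that at least one likelihood ratio of the oracle is transcendental, which excludes only countably many matrices of likelihood ratios. Then, for every positive prior density and every interior root, long-run coverage is almost surely exactly nominal, and coverage probabilities converge along a set of sample sizes of density one. Long-run coverage is also stable under small adaptive errors in the model. Some exclusion is necessary, and for the original PBA we determine the exceptional noise levels exactly. The proof rests on a rigidity theorem for random piecewise affine maps with state-independent slopes, which needs no separation or Diophantine hypothesis.

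**Key words.** probabilistic bisection, posterior matching, frequentist coverage, stationary measures, entropy

**AMS subject classifications.** 62L05, 62F15, 60J05, 37H15, 94A17

## 1. Introduction

A search with noisy responses should report both an estimate of the root $x^*\in(0,1)$ and how far that estimate can be trusted. Horstein's probabilistic bisection algorithm (PBA) [10] offers to do both. It maintains a posterior distribution function $F_n$, queries at the median, and receives a direction that is correct with probability $p$. The quantiles of $F_n$ then serve as error bars.

The same principle, called posterior matching [17], applies to other oracles. Our results cover the following examples, among others:

(i) *Bisection:* the original PBA.

(ii) *Graded responses:* each direction arrives with a reliability drawn at random from a finite list. The list may include "don't know."

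(iii) *Multisection:* the domain is cut into $K$ cells. The oracle names the cell containing the root with probability $p\in(1/K,1)$, and otherwise names another cell uniformly at random.

Waeber, Frazier, and Henderson [19] proved that the PBA converges geometrically when the root is drawn from the prior. Their proof uses the fact that the responses are then fair coin flips. They observed that this symmetry is lost when the root is fixed. Among their open directions are guarantees at a fixed root and oracles whose reliability is unknown or varying.

Later work at a fixed root gives specially constructed finite-sample confidence intervals [18], and almost sure geometric convergence when the algorithm understates the oracle's reliability [5]. These results do not say whether the posterior probabilities themselves are right. Coverage of credible intervals has been examined by simulation [15]. Ergodic arguments of the kind in [17] apply to almost every root, but they say nothing about a given root or a slightly wrong model.

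In this paper we show that the lost symmetry returns in the long run at *every* root, apart from arithmetic exceptions among the oracles. Consider a finite symmetric oracle with positive response probabilities that identifies the root, and suppose that one of its likelihood ratios is transcendental.

- Theorem 5.1 shows that, for every $x^*\in(0,1)$, the sequence $F_n(x^*)$ is almost surely equidistributed and the responses have their Bayesian pattern frequencies. Coverage probabilities converge along a set of sample sizes of density one. They converge along all sample sizes if the oracle has a "don't know" response.
- Theorem 5.2 shows that long-run coverage stays close to nominal under model errors that are small on average. This includes estimated parameters, slightly location-dependent reliability, and occasional adversarial responses.

The conclusion is false for some oracles. For the original PBA, Corollary 5.8 identifies the exceptional values of $p$ as an explicit countably infinite set, which contains $(1+\sqrt5)/4$.

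The difficulty is that $F_n(x^*)$ is a Markov chain with finitely many moves from each state, and these moves pull nearby states apart on average. It is neither Harris recurrent nor contracting. We prove that it has a unique stationary law, a rigidity statement in the spirit of [1, 2]. Random piecewise affine systems can have atomic stationary laws [7], so some hypothesis is needed.

The main tool is Theorem 4.1. Its use of repeated convolution and the Kaimanovich–Vershik inequality [11] comes from Hochman's work on self-similar measures [9]. Hochman's method requires exponential separation, which holds for algebraic parameters but is not available for an arbitrary transcendental one. For self-similar measures this hypothesis was recently removed by OpenAI [14] and by Kittle and Kogler [13]. Lemma 4.3 serves that purpose here, and we claim no priority for the idea behind it. Those theorems do not cover our chain, which expands on average and whose affine branch depends on the state. Proposition 4.5 and the conditioning in section 4.3 address these differences.

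Section 2 describes the model and section 3 the Markov chain. Section 4 proves the rigidity theorem. Section 5 contains the main results, and section 6 lists open questions. Two auxiliary proofs are in the appendix.

We write iid for independent and identically distributed, $H$ and $I$ for entropy and mutual information in nats, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. The constant $C$ may change from line to line.

## 2. Problem statement

Fix $K\ge2$, a finite set $\mathcal Y$ of responses, and probability vectors $W(\cdot\mid i)$ on $\mathcal Y$, $1\le i\le K$, with all entries positive. Define
$$\lambda(y)=\frac1K\sum_{i=1}^K W(y\mid i),\qquad s(y,i)=\frac{W(y\mid i)}{\lambda(y)}.$$
We call the numbers $s(y,i)$ the *likelihood ratios*.

The root $x^*\in(0,1)$ is fixed. The search starts from a positive density $f_0$ on $[0,1]$. Step $n$ is as follows.

1. Cut $[0,1]$ into $K$ consecutive cells of $f_n$-mass $1/K$. A cut point belongs to the cell on its right.
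2. Receive $Y_n$ with conditional law $W(\cdot\mid i_n)$ given the past, where cell $i_n$ contains $x^*$.
3. Obtain $f_{n+1}$ by multiplying $f_n$ by $s(Y_n,i)$ on cell $i$.

Let $T_y$ be the increasing piecewise affine homeomorphism of $[0,1]$ with slope $s(y,i)$ on $[(i-1)/K,\,i/K)$. The distribution functions satisfy $F_{n+1}=T_{Y_n}\circ F_n$. We make two standing assumptions.

**Symmetry.** For all $i,j$ there is a permutation $\pi$ of $\mathcal Y$ with $W(\pi y\mid j)=W(y\mid i)$ and $\lambda(\pi y)=\lambda(y)$.

**Identifiability.** The maps $T_y$ have no common fixed point in $(0,1)$.

A common fixed point would freeze one posterior quantile forever. Identifiability holds whenever the vectors $W(\cdot\mid i)$ are linearly independent. The PBA is the case $K=2$ with two responses and likelihood ratios $2p$ and $2(1-p)$.

Our object of study is
$$U_n=F_n(x^*).$$
The credible interval $[F_n^{-1}(u),F_n^{-1}(v)]$ covers $x^*$ exactly when $u\le U_n\le v$. Thus correct coverage at all levels means that $U_n$ is uniform.

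## 3. The posterior quantile of the root

The sequence $U_{n+1}=T_{Y_n}(U_n)$ is a Markov chain on $(0,1)$, whose transition operator we denote by $P$. The prior and the root enter only through $U_0$. Write $T_{y,i}$ for the $i$th affine branch of $T_y$, and $\Phi_n=T_{Y_{n-1}}\circ\cdots\circ T_{Y_0}$.

The kernel is discontinuous on $\mathcal C=\{1/K,\dots,(K-1)/K\}$. To handle weak limits we also allow a *tie rule*. This assigns a state $c\in\mathcal C$ to its left or right cell at random, with probabilities depending only on $c$.

By symmetry, the law of $S=s(Y,i)$ for $Y\sim W(\cdot\mid i)$ does not depend on $i$. The number $\chi=\mathbb E\ln S$ is a relative entropy, and it is positive by identifiability. We may therefore generate each step in three stages: draw the slope $S$, draw for every cell a response conditioned to have that slope, and draw the tie-breaking choices. Collecting these draws in a variable $\omega_n$ gives
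$$U_{n+1}=g_{\omega_n}(U_n).\tag{3.1}$$
The $\omega_n$ are iid with finitely many values, and all branches of $g_\omega$ have the same slope $s(\omega)$.

We will use the identities
$$\sum_y\lambda(y)T_{y,i}(z)=z,\qquad \frac1{\#\mathcal Y}\sum_yT_{y,i}(z)=z.\tag{3.2}$$
Both averages of the $T_y$ fix $0$ and have slope $1$. For the second average, the sums $\sum_ys(y,i)$ are equal by symmetry, and their mean over $i$ is $\#\mathcal Y$.

Put $d(u)=\min(u,1-u)$. The following elementary facts are proved in the appendix; compare [17, 19].

**LEMMA 3.1.** *The following hold for any tie rule.*

(a) *If $U_0$ is uniform, then the responses are iid with law $\lambda$, and $U_n$ is uniform and independent of $Y_0,\dots,Y_{n-1}$.*

(b) *If the $Y_n$ are iid with law $\lambda$, or iid uniform on $\mathcal Y$, then $\Phi_n(u)$ tends to $1$ with probability $u$ and to $0$ otherwise.*

(c) *If the responses of the chain are iid with law $\lambda$ and $(U_n)$ is tight in $(0,1)$, then $U_0$ is uniform and is almost surely a function of the responses.*

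(d) *$\mathbb ES^{-1/2}<1$, and if $U_0=u$, then $\sup_n\mathbb E\,d(U_n)^{-1/2}\le d(u)^{-1/2}+C$.*

## 4. A rigidity theorem without separation

In this section (3.1) denotes any system of the following kind. The noise is iid on a finite set $\Omega$. Each $g_\omega$ maps $(0,1)$ into itself and has at most $K$ affine branches, defined on intervals and all of slope $s(\omega)>0$. We assume $\chi=\mathbb E\ln s(\omega_0)>0$. Let $\mathcal C$ be the finite set of all break points.

Let $\nu$ be a stationary law, and take the two-sided stationary process $(U_n,\omega_n)$. The symbol $\sigma_n$ records $\omega_n$ and the branch $G_n$ used at time $n$. We regard $G_n$ as an affine map of $\mathbb R$. Put $G_{k,n}=G_{n-1}\circ\cdots\circ G_k$, let $S_{k,n}$ be its slope, and set
$$S_n=S_{0,n},\qquad H_n=H(G_{0,n}\mid U_0).$$

Call $\nu$ *thin* if there are $\kappa_0\in(0,1)$ and sets $E_\rho$, each a union of at most $\rho^{-\kappa_0}$ intervals of length $\rho$, such that $\nu(E_\rho)\to1$ as $\rho\to0$.

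**THEOREM 4.1.** *For such a system, a thin stationary law satisfies $\liminf_n H_n/n=0$.*

*Sketch of proof.* After conditioning, $m$ steps add an independent translation $X$ to $U_0$ and then rescale. Stationarity limits the resulting gain in entropy to $o(m)$. If $H_m$ grows linearly, then $X$ has substantial variance on a set of scales of measure proportional to $m$. We cannot locate these scales. However, a thin stationary law has room to gain entropy at every scale, and this gives a contradiction.

### 4.1. Variance at a scale

For a bounded random variable $X$ and an independent standard normal $Z$, define
$$I_t(X)=I(X;X+e^{-t}Z),\qquad D_t(X)=e^{2t}\,\mathbb E\operatorname{Var}(X\mid X+e^{-t}Z).$$
We use the same notation for laws. The identity of Guo, Shamai, and Verdú [8] states that $I_t(X)=\int_{-\infty}^tD_\tau(X)\,d\tau$. Write $X^{(k)}$ for a sum of $k$ independent copies of $X$. We need three standard properties.

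**(D1)** $D_t$ takes values in $[0,1]$, is translation invariant, and is concave in the law. In particular, $D_t(X+V)\ge\max(D_t(X),D_t(V))$ for independent $X,V$.

**(D2)** $|I_t(X)-H(\lfloor e^tX\rfloor)|$ is bounded by an absolute constant. If $X$ has finitely many values, then $\int_{\mathbb R}D_t(X)\,dt=H(X)$.

**(D3)** If $X$ has finitely many values and is independent of $V$, then
$$\int_{\mathbb R}\big(D_t(X^{(k)})-D_t(V)\big)^+dt\le k\,I(X;X+V).$$

Concavity holds because conditioning reduces expected variance. The bound in (D2) holds because $e^tX$ is within $1$ of its integer part, and that integer part has bounded entropy given $e^tX+Z$.

For (D3), property (D1) bounds the left side by $\lim_{t\to\infty}[I_t(X^{(k)}+V)-I_t(V)]$. Add the copies $X_j$ one at a time. The $j$th increment is $I(X_j;X_1+\dots+X_j+V+e^{-t}Z)$, which is at most $I(X;X+V)$ by data processing.

**LEMMA 4.2.** *There is an absolute constant $C_1>0$ with the following property. If $D_t(X)\ge\varepsilon>0$, $L\ge0$, and $k\ge800e^{2L}\varepsilon^{-2}$, then*
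$$\int_{t-L}^tD_\tau(X^{(k)})\,d\tau\ge L-\ln(1/\varepsilon)-C_1.$$

*Proof.* Rescale so that $t=0$. Let $X'$ be a conditionally independent copy of $X$ given $X+Z$. The pair $(X,X')$ is exchangeable, and $\mathbb E(X-X')^2\ge2\varepsilon$. Also $X-X'$ is a difference of two standard normal variables, so $\mathbb E(X-X')^4\le48$.

Call the pair *good* if $\sqrt\varepsilon\le|X-X'|\le10/\sqrt\varepsilon$. Good pairs contribute at least $\varepsilon/2$ to the second moment, so they have probability at least $\varepsilon^2/200$.

Take $k$ independent pairs, and put $n=\lceil e^{2L}\rceil$. By Chebyshev's inequality, at least $n$ pairs are good with probability at least $1-e^{-2L}$. On that event, condition on all the unordered pairs, and on the order within every pair except the first $n$ good ones. Up to a constant, $X^{(k)}$ becomes $V=\sum_{j=1}^n\pm a_j$, with independent fair signs and $\sqrt\varepsilon/2\le a_j\le5/\sqrt\varepsilon$.

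By Erdős's Littlewood–Offord inequality [4], $V$ lies in any given half-open interval of length $\sqrt\varepsilon$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. Hence
$$H(\lfloor V\rfloor)\ge L-\ln(2/\sqrt\varepsilon).$$
On the other hand,
$$I_{-L}(V)\le\tfrac12\ln\big(1+e^{-2L}\operatorname{Var}V\big)\le\tfrac12\ln(51/\varepsilon).$$
By (D2), $\int_{-L}^0D_\tau(V)\,d\tau\ge L-\ln(1/\varepsilon)-C$. Now average using (D1). The event with too few good pairs costs at most $Le^{-2L}\le1$. □

The next lemma prevents entropy from being spread sparsely over a very large set of scales.

**LEMMA 4.3.** *Suppose every value of $X$ is a subset sum of fixed real numbers $x_1,\dots,x_M$. Then, for an absolute constant $C$,*
$$|\{t:D_t(X)\ge\varepsilon\}|\le CM\ln^2(e/\varepsilon)\qquad(0<\varepsilon\le1).$$

*Proof.* Take $L=\ln(1/\varepsilon)+C_1+1$ and $k=\lceil800e^{2L}\varepsilon^{-2}\rceil$. Every $t$ in the set satisfies $\int_{t-L}^tD_\tau(X^{(k)})\,d\tau\ge1$. Integrating over the set bounds its measure by $L\,H(X^{(k)})$. Finally, $X^{(k)}$ has at most $(k+1)^M$ values. □

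### 4.2. Thinness at every scale

Let $N(w)=\#\{n\ge0:|\ln S_n|\le w\}$. By the strong law, $N(w)$ is finite and $N(w)/w\to1/\chi$ almost surely.

**LEMMA 4.4.** *For a Borel set $B$, a Borel function $b:B\to\mathbb R$, and $w,M>0$,*
$$\mathbb E\Big[\mathbb 1\{N(w)\le M\}\;\#\{n\ge0:U_n\in B,\ \ln S_n-b(U_n)\in[0,w]\}\Big]\le M\nu(B).$$

*Proof.* Write the count as a sum over $n$, and shift its $n$th term back by $n$ steps. We now count indices $n$ for which $U_0\in B$, $\ln S_{-n,0}-b(U_0)\in[0,w]$, and the walk $(\ln S_{-n,j})_{j\ge-n}$ visits $[-w,w]$ at most $M$ times. If $n_1<\dots<n_r$ are counted, the walk started at $-n_r$ visits $[-w,w]$ at each time $-n_j$. Thus $r\le M$. □

**PROPOSITION 4.5.** *If $\nu$ is thin, there is $\kappa<1$ with the following property. For each $\varepsilon\in(0,1)$ and all sufficiently large $L$,*
$$\int_{t-L}^tD_\tau(\mu)\,d\tau\le\kappa L$$
*for every $t\in\mathbb R$ and every probability measure $\mu\le\nu/\varepsilon$.*

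*Proof.* Put $\beta=(1-\kappa_0)/4$, $\theta=\beta/\ln K$, and $\eta=\beta\varepsilon$. Let $\delta\in(0,1)$ be chosen below, and write
$$r=e^{-t},\qquad R=e^L,\qquad\rho=\delta/R.$$
Assume first that $Rr\le\delta$. Let $T$ be the first $n\ge0$ with $S_nRr\ge\delta$. Let $A$ count the pairs $(n,c)$ with $n<T$, $c\in\mathcal C$, and
$$r\le|U_n-c|/S_n\le Rr.$$
Every counted pair has $0<|U_n-c|<\delta$. Lemma 4.4 and Markov's inequality give
$$\mathbb P(A>\theta L)\le\mathbb P\big(N(L)>2L/\chi\big)+\frac2{\chi\theta}\sum_{c\in\mathcal C}\nu\{u:0<|u-c|<\delta\}.$$
Moreover, $\ln S_T$ lies in a fixed interval of length $w=\ln\max_\omega s(\omega)$. The same lemma gives
$$\mathbb P(U_T\notin E_\rho)\le\mathbb P(N(w)>M)+M\nu(E_\rho^c).$$
Choose $\delta$ small, then $M$ large, and then $L$ large, so that each of the four terms is at most $\eta/4$. These choices do not depend on $t$.

The future noise is independent of $U_0$. We can therefore fix one noise sequence, with $T<\infty$, for which the set $E$ of starting points satisfying $A\le\theta L$ and $U_T\in E_\rho$ has $\nu(E)\ge1-\eta$.

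We claim that, for any interval $B$ of length $Rr$, the set $E\cap B$ is covered by at most
$$2K^{\theta L}(\rho^{-\kappa_0}+2)\tag{4.1}$$
intervals of length $r$.

Refine $B\cap(0,1)$ successively according to the branches used at times $0,\dots,T-1$. The pieces form a tree in which each split creates at most $K$ children. Define the rank of a piece as the number of splits above it. There are at most $2K^{\theta L}$ pieces of rank at most $\theta L$.

When a piece splits at time $n$, choose $c\in\mathcal C$ in the closure of its image, and mark the point $G_{0,n}^{-1}(c)$. For a starting point $x$ in that piece, either $(n,c)$ is counted in $A$, or $x$ is within $r$ of the mark.

Now take $x\in E\cap B$. If $x$ is within $r$ of the mark of one of its ancestors, the first such ancestor has rank at most $\theta L$. Otherwise, the final piece containing $x$ has rank at most $\theta L$. On that piece, $G_{0,T}^{-1}(E_\rho)$ consists of at most $\rho^{-\kappa_0}$ intervals of length at most $\rho/S_T\le r$. This proves (4.1).

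Let $V\sim\mu$, so that $\mathbb P(V\notin E)\le\beta$. Using (D2), and conditioning on whether $V\in E$, we obtain
$$\int_{t-L}^tD_\tau(\mu)\,d\tau\le H\big(\lfloor V/r\rfloor\;\big|\;\lfloor V/(Rr)\rfloor\big)+C\le(\kappa_0+2\beta)L+C_\delta.$$

If $Rr>\delta$, put $t_0=\ln(1/\delta)$. The integral is then at most $I_{t_0}(\mu)+\int_{t_0}^{t_0+L}D_\tau(\mu)\,d\tau$, so the same bound holds with a larger $C_\delta$. Take $\kappa=\kappa_0+3\beta$. □

### 4.3. Proof of Theorem 4.1

Suppose that $H_m\ge hm$ for some $h>0$ and all large $m$. Fix $\ell$ with $\#\Omega\,\ln(\ell+1)/\ell\le h/4$, and let $m$ tend to infinity through multiples of $\ell$. Define
$$\Gamma=(S_{0,\ell},S_{\ell,2\ell},\dots,S_{m-\ell,m}),\qquad X=G_{0,m}(0)/S_m.$$
Then $\Gamma$ is independent of $U_0$, it determines $S_m$, and $H(\Gamma)\le hm/4$. Also $U_m=S_m(U_0+X)$.

*Step 1: Making $X$ independent of $U_0$.* Realize $U_0$ as the $\nu$-quantile of a uniform variable $\Theta$ that is independent of the future noise. Each noise word of length $m$ partitions the range of $\Theta$ into at most $K^m$ intervals, according to the value of $\sigma=(\sigma_0,\dots,\sigma_{m-1})$. Let $J$ be the largest open dyadic interval that contains $\Theta$ and lies within one of these intervals. It exists almost surely.

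An interval has at most two maximal dyadic subintervals of each length. Given $\sigma$, the variable $\Theta$ is uniform on its interval, so $H(J\mid\sigma)\le C$. The dyadic level of $J$ has mean $O(m)$, so $H(J\mid\Theta)=O(\ln m)$.

The event $\{J=j\}$ is the intersection of $\{\Theta\in j\}$ with a condition on the noise word alone. On this event, $X$ is a function of the word. Hence, given $(\Gamma,J)=(\gamma,j)$, the variables $X$ and $U_0$ are independent. Let $X_{\gamma,j}$ have the conditional law of $X$, and let $\nu_j$ be the conditional law of $U_0$.

Since $(X,\Gamma)$ determines $G_{0,m}$, for large $m$ we have
$$H(X\mid\Gamma,J)\ge H_m-H(\Gamma,J\mid\Theta)\ge hm/2.\tag{4.2}$$

*Step 2: The gain is sublinear.* The symbols $\sigma_m,\sigma_{m+1},\dots$ determine $U_m$, because $U_m\in G_{m,n}^{-1}([0,1])$ and $S_{m,n}\to\infty$. By the chain rule and stationarity,
$$I(\sigma;U_m)\le H(\sigma)-mH(\sigma_0\mid\sigma_1,\sigma_2,\dots)=o(m).$$
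The last equality holds because the conditional entropy is the entropy rate of the symbols. As $X$ and $\Gamma$ are functions of $\sigma$,
$$I(X;X+U_0\mid\Gamma,J)\le I(\sigma,J;U_m)\le I(\sigma;U_m)+H(J\mid\sigma)=o(m).\tag{4.3}$$

*Step 3: Many scales carry variance.* We have
$$X=\sum_{i=0}^{m/\ell-1}\frac{G_{i\ell,(i+1)\ell}(0)}{S_{(i+1)\ell}}.$$
Given $\Gamma$, the denominators are fixed. The numerators lie in a finite set that depends only on $\ell$ and the system. Thus Lemma 4.3 applies to the law of $X$ given $\Gamma=\gamma$, with $M\le C_\ell m$.

Put $v_\gamma(t)=\mathbb E[D_t(X_{\gamma,J})\mid\Gamma=\gamma]$. By concavity and Lemma 4.3,
$$\int_{\mathbb R}\min(v_\gamma(t),2\varepsilon)\,dt\le C_\ell m\int_0^{2\varepsilon}\ln^2(e/x)\,dx.$$
Fix $\varepsilon\in(0,1/2)$, independently of $m$, so that the right side is at most $hm/4$. Let $A_\gamma=\{t:v_\gamma(t)\ge2\varepsilon\}$. By (D2) and (4.2), $\mathbb E\int v_\Gamma\ge hm/2$. Since $v_\gamma\le1$,
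$$\mathbb E|A_\Gamma|\ge hm/4.\tag{4.4}$$

*Step 4: The gain is linear.* Fix $L$ large enough for Proposition 4.5 and for $(1-\kappa)L\ge\ln(1/\varepsilon)+C_1+1$. Fix $k$ as in Lemma 4.2, and define
$$\Psi(\tau)=\big(D_\tau(X_{\Gamma,J}^{(k)})-D_\tau(\nu_J)\big)^+.$$

Let $t\in A_\gamma$. Given $\Gamma=\gamma$, the event $\{D_t(X_{\gamma,J})\ge\varepsilon\}$ has probability at least $\varepsilon$. Because $\Gamma$ is independent of $U_0$, the conditional average of $\nu_J$ over this event is at most $\nu/\varepsilon$. Apply Lemma 4.2 to the first term of $\Psi$. Apply concavity and Proposition 4.5 to the second. This gives
$$\mathbb E\Big[\int_{t-L}^t\Psi(\tau)\,d\tau\;\Big|\;\Gamma=\gamma\Big]\ge\varepsilon.$$
Integrate over $t\in A_\gamma$ and average over $\gamma$. By (4.4), (D3), and (4.3),
$$\varepsilon hm/4\le L\,\mathbb E\int_{\mathbb R}\Psi\le Lk\,I(X;X+U_0\mid\Gamma,J)=o(m).$$
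This is a contradiction. □

## 5. Main result: Calibration at every root

We return to the search of section 2. Let $\mathbb K\subset\mathbb R$ be the field generated by the likelihood ratios. We say that the oracle has an *expanding conjugate* if at least one of the following holds:

- There is a field embedding $\iota:\mathbb K\to\mathbb C$, other than the inclusion, with $\mathbb E\ln|\iota(S)|>0$.
- $K=2$, and there is a non-Archimedean absolute value $|\cdot|_*$ on $\mathbb K$ with $\mathbb E\ln|S|_*>0$.

The first condition holds whenever some likelihood ratio is transcendental. To see this, write $\mathbb K$ as a finite simple extension of $\mathbb Q(t_1,\dots,t_r)$, where the $t_j$ are algebraically independent and $r\ge1$. Move $(t_j)$ to a nearby algebraically independent tuple, and follow the simple root that defines the extension. The resulting embedding changes the likelihood ratios by arbitrarily little, so it preserves the inequality $\chi>0$.

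**THEOREM 5.1.** *Suppose the oracle satisfies the assumptions of section 2 and has a transcendental likelihood ratio, or more generally an expanding conjugate. Let $f_0$ be any positive density.*

(a) *For every $x^*\in(0,1)$, almost surely, for all $j\ge0$, $w\in\mathcal Y^j$, and $u\in[0,1]$,*
$$\lim_{n\to\infty}\frac1n\#\{k<n:(Y_k,\dots,Y_{k+j-1})=w,\ F_{k+j}(x^*)\le u\}=u\prod_{i=1}^j\lambda(w_i).$$

(b) *Put $\Delta_n(x^*)=\sup_{u\in[0,1]}|\mathbb P(F_n(x^*)\le u)-u|$. Uniformly for $x^*$ in compact subsets of $(0,1)$,*
$$\lim_{k\to\infty}\ \sup_{n\ge0}\ \frac1k\sum_{j=n}^{n+k-1}\Delta_j(x^*)=0.$$
*In particular, $\Delta_n(x^*)\to0$ along a set of density one.*

(c) *If, in addition, some response $y$ has $s(y,i)=1$ for all $i$, then $\Delta_n(x^*)\to0$ along all $n$.*

The case $j=0$ of (a) says that credible intervals with fixed quantile levels have exactly nominal long-run coverage. The general case says that this remains true among the times that follow any given pattern of responses.

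To state robustness, fix $w_0>0$. In a *perturbed search*, step $n$ is updated using a channel $\widehat W_n$ with entries at least $w_0$, and the response has conditional law $Q_n$. Both may depend on the past and on side information, and $Q_n$ may depend on $x^*$. Define the error
$$e_n=\max_{y,i}|\widehat W_n(y\mid i)-W(y\mid i)|+\max_y|Q_n(y)-W(y\mid i_n)|.$$

**THEOREM 5.2.** *Let $W$ be as in Theorem 5.1. For each $\varepsilon>0$ there is $\delta=\delta(W,w_0,\varepsilon)>0$ such that the following holds for every positive prior density, every $x^*\in(0,1)$, and every perturbed search. Almost surely on the event $\{\limsup_n n^{-1}\sum_{k<n}e_k\le\delta\}$,*
$$\limsup_{n\to\infty}\ \sup_{u\in[0,1]}\Big|\frac1n\#\{k<n:F_k(x^*)\le u\}-u\Big|\le\varepsilon.$$

Thus long-run coverage remains exactly nominal if $W$ is replaced by a strongly consistent estimate with entries at least $w_0$. It also remains exactly nominal if an adversary takes over the oracle on a vanishing fraction of the steps.

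*Sketch of proof.* A nonuniform ergodic stationary law produces response frequencies that are exponentially unlikely in the Bayesian model, so it is thin. Theorem 4.1 then forces zero entropy. Zero entropy allows the chain to be copied into an expanding conjugate, which we show is impossible. Hence the uniform law is the only stationary law, and both theorems follow by examining limit points.

### 5.1. Proof of the main result

**PROPOSITION 5.3.** *For any tie rule, a nonuniform ergodic stationary law $\nu$ on $(0,1)$ is thin.*

*Proof.* By Lemma 3.1(c), the stationary responses are not iid with law $\lambda$. So some word has a stationary probability that differs from its Bayesian probability, say by $2\varepsilon>0$. Let $B_k$ be the event that the frequency of this word among the first $k$ responses differs from its Bayesian probability by more than $\varepsilon$.

The ergodic theorem gives $\mathbb P_\nu(B_k)\to1$. Under a uniform start, apply Hoeffding's inequality to each residue class modulo the word length. This gives $\mathbb P(B_k)\le Ce^{-ck}$ for some $c>0$. Therefore the set
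$$E=\{u:\mathbb P(B_k\mid U_0=u)\ge1/2\}$$
satisfies $\nu(E)\to1$ and $|E|\le2Ce^{-ck}$.

The conditional probability is constant between consecutive preimages of $\mathcal C$ under compositions of fewer than $k$ maps $T_y$. Hence $E$ is a union of at most $M^k$ intervals or points, for a constant $M>1$. Take $k=\lfloor\ln(1/\rho)/(2\ln M)\rfloor$. Then $E$ is covered by at most $\rho^{-1/2}+2Ce^{-ck}/\rho$ intervals of length $\rho$. For small $\rho$ this is at most $\rho^{-\kappa_0}$, with a fixed $\kappa_0<1$. □

The next proof combines the entropy criterion of [11] with the use of other absolute values, as for random affine maps in [3].

**PROPOSITION 5.4.** *If there is an expanding conjugate, then $\liminf_nH_n/n>0$ for every tie rule and every stationary law on $(0,1)$.*

*Proof.* Work in $\mathbb C$ through $\iota$, or in the non-Archimedean completion of $\mathbb K$. In both cases denote the absolute value by $|\cdot|_*$. The numbers $|S_n|_*$ grow exponentially, and
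$$G_{0,n+1}^{-1}(0)-G_{0,n}^{-1}(0)=G_n^{-1}(0)/S_n.$$
Thus $\xi_0=\lim_nG_{0,n}^{-1}(0)$ exists almost surely, and
$$|\xi_0-G_{0,k}^{-1}(0)|_*\le C\sum_{n\ge k}|S_n|_*^{-1}.\tag{5.1}$$
Defining $\xi_n$ in the same way from time $n$ gives $\xi_n=G_{0,n}(\xi_0)$.

For $k\le n$, the variable $\xi_0$ is conditionally independent of $(\omega_0,\dots,\omega_{k-1})$ given $(U_0,G_{0,n})$. Hence
$$c_k:=I(\omega_0,\dots,\omega_{k-1};\xi_0\mid U_0)\le I(\omega_0,\dots,\omega_{k-1};G_{0,n}\mid U_0)=H_n-H_{n-k}.$$
It follows that $H_n\ge\lfloor n/k\rfloor c_k$.

Suppose the proposition fails. Then every $c_k$ vanishes. Given $U_0$, the variable $\xi_0$ is both independent of the noise and a function of it, so it is constant.

Let $\Lambda$ be the set of starting points $u$ for which $\xi_0$ is almost surely a constant $\xi(u)$. This set is nonempty. Conditioning on the first step shows that $T_y\Lambda\subset\Lambda$ and that
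$$\xi(T_yu)=T_{y,i}(\xi(u))\qquad(y\in\mathcal Y)\tag{5.2}$$
whenever $u\in\Lambda$ is assigned to cell $i$ with positive probability. The coefficients on the right are read in the conjugate field.

The right side of (5.1) depends only on the noise and tends to zero. Taking $k=0$ shows that $\xi$ is bounded on $\Lambda$. If $u$ is close enough to $0$, then $G_{0,k}^{-1}(0)=0$ for every noise word. If $u$ is close enough to $1$, then $G_{0,k}^{-1}(0)=1-1/S_k$. Therefore
$$\xi(u)\to0\ \text{ as }u\to0,\qquad\xi(u)\to1\ \text{ as }u\to1.$$
By Lemma 3.1(b), $\Lambda$ accumulates at both endpoints.

*Complex embedding.* The second identity in (3.2) has rational weights, so $\iota$ preserves it. By (5.2), $\xi(\Phi_n(u))$ is a bounded martingale when the $Y_n$ are iid uniform. Lemma 3.1(b) and the boundary limits give $\xi(u)=u$.

For $u\in\Lambda\cap(0,1/K)$, equation (5.2) now reads $s(y,1)u=\iota(s(y,1))u$. By symmetry the numbers $s(y,1)$ generate $\mathbb K$. Thus $\iota$ is the inclusion, a contradiction.

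*Non-Archimedean value, $K=2$.* Some likelihood ratio $s$ has $|s|_*>1$, and then $|2-s|_*=|s|_*$. Call these two numbers $a$ and $b$, with $a>1>b$. By symmetry, there are responses whose ratios on the two cells are $(a,b)$ and $(b,a)$.

For $u\in\Lambda$ below $1/2$, the sequence $\xi(b^ku)=b^k\xi(u)$ is bounded, so $\xi(u)=0$. In the same way, $\xi=1$ on $\Lambda$ above $1/2$.

Start below $1/2$ and multiply by $a$ until the first point $u'\ge1/2$. Then $\xi(u')=0$, which forces $u'=1/2$. If $1/2$ can be assigned to the left cell, (5.2) gives $\xi(a/2)=0$. Otherwise it gives $\xi(b/2)=1-a$. Both are impossible. □

**COROLLARY 5.5.** *If there is an expanding conjugate, then for every tie rule the uniform law is the only stationary law on $(0,1)$.*

*Proof.* Every stationary law is a mixture of stationary laws for which $(U_n,\omega_n)$ is ergodic [12]. Each of these is uniform by Theorem 4.1 and Propositions 5.3 and 5.4. □

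To take limits, view $(U_n,i_n)$ as a point of the disjoint union of the $K$ closed cells. For $\varphi\in C[0,1]$, the function
$$P\varphi(u,i)=\sum_yW(y\mid i)\varphi(T_yu)$$
is continuous on this compact space. Corollary 5.5 yields the following principle.

**(L)** *If a law $\pi$ on this space gives no mass to $u\in\{0,1\}$, and $\int(P\varphi-\varphi)\,d\pi=0$ for all $\varphi\in C[0,1]$, then its $u$-marginal is uniform.*

Indeed, that marginal is stationary for the tie rule given by the conditional law of $i$ given $u$.

*Proof of Theorem 5.2.* All slopes used lie in $[w_0,K]$, so $L_n=-\ln d(U_n)$ has bounded increments. When $L_n>\ln(2K)$, its conditional drift is at most $-\chi+Ce_n$.

For an integer $B>\ln(2K)$, let $\psi_B(x)=\int_0^x\min(z/B,1)\,dz$. Taylor's formula bounds the conditional drift of $\psi_B(L_n)$ by
$$-\chi\mathbb 1\{L_n>B\}+Ce_n+C/B.$$
Also, if $|\varphi|\le1$ and $\varphi$ is $1$-Lipschitz, then $\varphi(U_{n+1})$ has conditional mean $P\varphi(U_n,i_n)+O(e_n)$.

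Apply the strong law for bounded martingale differences to all $\psi_B$ and to a countable dense family of such $\varphi$, and use $\psi_B\ge0$. Almost surely on the event in the theorem, every limit point $\pi$ of the empirical laws of $(U_n,i_n)$ satisfies
$$\pi\{d(u)<e^{-B}\}\le C(\delta+1/B),\qquad\Big|\int(P\varphi-\varphi)\,d\pi\Big|\le C\delta,$$
for all these $B$ and $\varphi$. The constants depend only on $W$ and $w_0$.

These inequalities define compact sets of laws, which decrease as $\delta\downarrow0$. By (L), their intersection consists of the uniform law. For small $\delta$, they therefore lie in an open weak neighborhood of the uniform law on which the distribution function differs from $u$ by at most $\varepsilon$. □

The next lemma holds for every oracle of section 2. Its proof is in the appendix.

**LEMMA 5.6.** *If $\varphi\in C[0,1]$ and $\int_0^1\varphi=0$, then $\int_0^1(P^n\varphi)^2\to0$.*

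*Proof of Theorem 5.1.* (a) Theorem 5.2 with $e_n=0$ shows that $(U_n)$ is equidistributed. This is the case $j=0$.

For $j\ge1$, the conditional probability of the $k$th counted event, given the history before step $k$, is a step function of $U_k$. By Lemma 3.1(a), its integral is $u\prod_i\lambda(w_i)$. Along each residue class modulo $j$, the indicators minus these conditional probabilities are bounded martingale differences. The claim follows for rational $u$, and then for all $u$ by monotonicity.

(b) Average the laws of $(U_j,i_j)$ over any sequence of windows whose lengths tend to infinity, with starting points in a fixed compact set. By Lemma 3.1(d) and (L), these averages converge to the uniform law. Thus, for bounded piecewise continuous $\psi$, window averages of $P^j\psi(U_0)$ converge to $\int_0^1\psi$, with the uniformity stated in the theorem.

For continuous $\varphi$ with mean zero, we have
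$$|P^j\varphi|\le P^{j-m}|P^m\varphi|\qquad(j\ge m).$$
The window averages of $|P^j\varphi(U_0)|$ therefore have uniform upper limit at most $\int_0^1|P^m\varphi|$. This tends to zero as $m\to\infty$ by Lemma 5.6. Finally, finitely many continuous test functions control $\Delta_j$ up to any prescribed error.

(c) Here $P=\lambda(y)\,\mathrm{Id}+(1-\lambda(y))P'$ for a Markov operator $P'$. Expanding $P^n$ binomially gives $\|P^{n+1}-P^n\|_{\infty\to\infty}\to0$. Hence $\Delta_{n+1}-\Delta_n\to0$, and (b) implies $\Delta_n\to0$. □

### 5.2. Exceptional oracles

The hypothesis of Theorem 5.1 cannot be dropped.

**PROPOSITION 5.7.** *Suppose $\mathbb K$ is a number field, and every place $v$ other than the given real one satisfies at least one of the following:*

- *$\mathbb E\ln|S|_v<0$;*
- *$v$ is non-Archimedean and $|S|_v\le1$ almost surely.*

*Then conclusions (a) and (b) of Theorem 5.1 fail at every root with $F_0(x^*)\in\mathbb K$.*

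*Proof.* All $U_n$ lie in $\mathbb K$. The translation part of each branch is $1/K$ times an integer combination of likelihood ratios. At a place of the second kind, therefore,
$$|U_n|_v\le\max(|U_0|_v,|1/K|_v),$$
and this is at most $1$ for all but finitely many $v$.

Finitely many places remain, apart from the given real one. At each of them, after extending the noise to negative times, we have
$$|U_n|_v\le C\sum_{k\le n}|S_{k,n}|_v.$$
These upper bounds are finite and jointly form a stationary ergodic process. At the given real place, $|U_n|\le1$.

Prescribed bounds at all places, equal to $1$ at all but finitely many, confine an element of $\mathbb K$ to a finite set. Hence some finite set contains $U_n$ with probability at least $1/2$ for every $n$, and almost surely with lower frequency at least $1/2$. This contradicts both conclusions. □

For example, trisection with $p=2/3$ has likelihood ratios $2$ and $1/2$, and $\mathbb E\ln|S|_2=-\frac13\ln2$. With a uniform prior, calibration fails at every rational root.

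For the original PBA the two results leave no gap. Call $p\in(1/2,1)$ *exceptional* if $2p$ is an algebraic integer and each of its other conjugates $z$ satisfies
$$|z|^p\,|2-z|^{1-p}<1.$$

**COROLLARY 5.8.** *For the PBA with a positive prior density, conclusions (a) and (b) of Theorem 5.1 hold at every $x^*\in(0,1)$ if and only if $p$ is not exceptional.*

*Proof.* Proposition 5.7 covers exceptional $p$, and Theorem 5.1 covers transcendental $p$. If $2p$ is algebraic but not an algebraic integer, some non-Archimedean value satisfies $|2-2p|_*=|2p|_*>1$. This is an expanding conjugate.

In the remaining case, $2p$ is an algebraic integer with another conjugate $z$ satisfying $|z|^p|2-z|^{1-p}\ge1$. We must exclude equality. The number $2p$ is irrational because it lies in $(1,2)$.

The Gelfond–Schneider theorem says that a positive algebraic number other than $1$, raised to an irrational algebraic power, is transcendental. Equality would therefore force $|z|=|2-z|=1$. Then $z=1$, which is impossible. □

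There are infinitely many exceptional values. For $k\ge2$, let $2p$ be the root in $(1,2)$ of $z^k(2-z)=1$. These parameters also appear in Schalkwijk's feedback schemes [16]. The number $2p$ is a multinacci number, so its other conjugates lie inside the unit disk. At every conjugate,
$$p\ln|z|+(1-p)\ln|2-z|=\big(p-k(1-p)\big)\ln|z|.$$
This equals $\chi>0$ at $z=2p$, and hence it is negative at all the others.

For $k=2$, the number $2p$ is the golden ratio $\phi$. Take a uniform prior and $x^*=1/2$. Then $2d(U_n)=\phi^{-j_n}$ with integers $j_n\ge0$. A positive $j_n$ decreases by $1$ with probability $p$ and otherwise increases by $2$. The state $0$ always moves to $2$.

This chain is positive recurrent, and balancing its drift shows that $0$ has frequency $1-2/(3p)$. The central 35% credible interval covers the root only in that state. Its long-run coverage is therefore about 17.6%.

## 6. Summary and future research

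For the symmetric oracles of section 2, outside a countable set of likelihood ratio matrices, posterior quantiles have their nominal long-run meaning at every interior root. This property is stable under small errors in the model. For the original PBA, the exceptional values of $p$ are known exactly.

Several questions remain open.

(i) *Every sample size.* Without a "don't know" response, we prove convergence of coverage probabilities only along a set of density one. We obtain no rate of convergence, and no explicit $\delta$ in Theorem 5.2.

(ii) *Asymmetric oracles.* Step 4 of section 4.3 uses the independence of the slopes from the starting point. This generally fails without symmetry.

(iii) *The remaining algebraic oracles.* Beyond the original PBA, some oracles with algebraic likelihood ratios satisfy the hypotheses of neither Theorem 5.1 nor Proposition 5.7.

## Appendix. Additional proofs

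*Proof of Lemma 3.1.* (a) For uniform $U_0$, the response $Y_0$ has law $\lambda$, and $T_y$ is the conditional distribution function of $U_0$ given $Y_0=y$. Thus $U_1$ is uniform and independent of $Y_0$. Now iterate.

(b) By (3.2), $\Phi_n(u)$ is a bounded martingale. The conditional variances of its increments tend to zero, so its limit is fixed by every $T_y$. The limit is therefore $0$ or $1$, and its mean is $u$.

(c) By (b) and monotonicity, $X_\infty=\inf\{u\in\mathbb Q\cap[0,1]:\Phi_n(u)\to1\}$ is uniform. On $\{U_0\ne X_\infty\}$, the sequence $U_n=\Phi_n(U_0)$ tends to an endpoint. By tightness this event has probability zero.

(d) Strict Jensen's inequality gives $\mathbb ES^{-1/2}=\sum_y\lambda(y)s(y,i)^{1/2}<1$. If $d(U_n)<1/(2K)$, then $d(U_{n+1})=s(\omega_n)d(U_n)$. Otherwise $d(U_{n+1})$ is bounded below by a positive constant. Thus
$$\mathbb E\,d(U_{n+1})^{-1/2}\le\mathbb ES^{-1/2}\;\mathbb E\,d(U_n)^{-1/2}+C,$$
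and the bound follows by iteration. □

*Proof of Lemma 5.6.* Assume $|\varphi|\le1$, and partition $[0,1]$ into grid intervals of equal length $\delta$. Let $U_0$ be uniform. By Lemma 3.1(a) and (c), $\mathbb E[\mathbb 1\{U_0\in B\}\varphi(U_j)]\to0$ for each grid interval $B$. Fix $j$ so that $\psi=P^j\varphi$ has mean at most $\delta$ in absolute value on each grid interval.

Run a second chain $U'_n$ from $U_0$ with independent noise and accumulated slopes $S'_n$. The variable $\ln S$ is nondegenerate, since $\mathbb ES^{-1}=1$ and $\chi>0$. By symmetry between the two runs and the central limit theorem,
$$\int_0^1(P^n\psi)^2=2\,\mathbb E\big[\psi(U_n)\psi(U'_n)\mathbb 1\{S_n>S'_n\}\big]+o(1).\tag{A.1}$$

Let $\mathcal G$ be generated by $Y_0,\dots,Y_{n-1}$ and the grid interval $B$ containing $U_n$. Given $\mathcal G$, the variable $U_n$ is uniform on $B$. Put $B_0=\Phi_n^{-1}(B)$. Let $A\in\mathcal G$ be the event that none of the intervals $\Phi_k(B_0)$, $k<n$, meets $\mathcal C$.

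By backward induction, $A$ holds if $\operatorname{dist}(U_k,\mathcal C)>\delta/S_{k,n}$ for all $k<n$. Each $U_k$ is uniform and independent of $S_{k,n}$. Hence, by Lemma 3.1(d),
$$\mathbb P(A^c)\le\sum_{k\ge1}\mathbb E\min(1,2K\delta/S_k)\le C\sqrt\delta.$$
On $A$, the slope $S_n$ is determined by $\mathcal G$, and $|B_0|=\delta/S_n$.

With probability tending to one, both of the following hold:

- $S_n>S'_n$ implies $S_n>n^2\max_{k\le n}S'_k$. This follows from the central limit theorem and the tightness of $\max_{k\le n}S'_k/S'_n$.
- $\operatorname{dist}(U'_k,\mathcal C)>n^{-2}$ for all $k<n$. This follows because each $U'_k$ is uniform.

Let $U''_n$ be the chain driven by the second noise from the midpoint of $B_0$. When both statements hold on $A\cap\{S_n>S'_n\}$, the chains $U''$ and $U'$ use the same branches and end within $n^{-2}$ of each other. Since $\psi$ is piecewise continuous and $U'_n$ is uniform, replacing $U'_n$ by $U''_n$ on $A$ changes (A.1) by $o(1)$.

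After this replacement, condition on $\mathcal G$ and the second noise. On $A$, the only remaining random factor is $\psi(U_n)$, whose conditional mean is at most $\delta$ in absolute value. Therefore
$$\limsup_n\int_0^1(P^n\varphi)^2\le2\delta+C\sqrt\delta.$$
Let $\delta\to0$. □
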